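\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for\\ Differentially Private ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that learn jointly from sensitive data can protect it by perturbing the iterates they exchange. The P-ADMM algorithm of Ding et al.\ does so with Gaussian noise of geometrically decaying variance. Their main result is that the noise preserves the convergence rates of decentralized ADMM: $\mathcal{O}(1/K)$ after $K$ iterations for convex objectives, and linear for smooth strongly convex ones. In this paper, we derive both rates from one lemma, which is proved by expanding squares. No earlier result on ADMM and no auxiliary parameter is used. In the convex case we obtain the stated bound, and a sharper one. In the strongly convex case we obtain linear convergence on every connected network, for every penalty parameter and every decay rate of the noise, so the original side conditions are removed. Our contraction factor differs from the one printed by Ding et al. This is unavoidable: we give a quadratic example in which the printed factor is false for every choice of the penalty parameter.
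\end{abstract}

\section{Introduction}
Training data such as medical records are often held by several institutions that cannot pool them. The alternating direction method of multipliers (ADMM) lets such agents fit a common model by communicating only with their neighbors. Without noise, decentralized ADMM converges at rate $\mathcal{O}(1/K)$ for convex objectives and linearly for smooth strongly convex ones \cite{shi,mo}. Its messages, however, depend on the private data. In \cite{zz}, Zhang and Zhu perturbed the primal or dual variables to obtain differential privacy at each iteration. In \cite{ding}, Ding et al.\ proposed P-ADMM, which adds Gaussian noise of decaying variance to each broadcast, and stated that both rates survive \cite[Theorems 4 and 5]{ding}. These two statements are our subject.

Several analyses of noisy ADMM are available. In \cite{ml}, Majzoobi and Lahouti showed linear decrease for small penalties, as long as the error is smaller than the distance to the optimum. In \cite{li}, Li et al.\ treated arbitrary errors, whose cross terms must be absorbed by repeated use of Young's inequality. The strongly convex analysis of \cite{ding} imports its central estimate from \cite{li}. It then needs a further lemma, six auxiliary parameters in all, and a spectral condition on the network, while the convex case has a separate argument. Later, in \cite{wang}, Wang et al.\ analyzed a perturbed ADMM combined with label randomization, for twice differentiable strongly convex problems. In \cite{cbb}, Cyffers et al.\ designed other private ADMM algorithms as fixed-point iterations plus noise. Their utility bound assumes a contractive operator, and relies on earlier theorems both for contractivity and for stochastic fixed-point iterations.

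In this paper, we regard an iteration of P-ADMM as an exact ADMM step followed by the addition of one noise vector to both the primal variable and its running sum. We measure these two variables by the signless and the signed Laplacian. The two Laplacians add up to a diagonal matrix, so the noise raises the expected energy by an explicit constant and enters no other estimate. Our contributions are the following.
\begin{itemize}
\item We prove two exact identities (Lemma~\ref{lem:energy}) from which both rates follow in a few lines.
\item We prove linear convergence with no condition on the connected network, the penalty or the decay rate (Theorem~\ref{thm:strong}). We also show that the explicit factor in \cite[Theorem 4]{ding} is incorrect, so that it has to be replaced (Proposition~\ref{prop:example}).
\item We prove \cite[Theorem 5]{ding} as stated, and sharpen its noise term (Theorem~\ref{thm:convex}).
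\end{itemize}

The noiseless ingredients are known, although we prove all that we need about ADMM. The energy and its decrease appear in \cite{hy,shi} and \cite[Proposition 2]{mo}. Bounding the energy by its own decrease is the method of \cite{dy,shi}, and \cite{mo} uses running sums and cocoercivity for this purpose. Separating a deterministic map from the noise is the viewpoint of \cite{cbb}, and the orthogonality of centered noise to the past is standard in stochastic approximation. We combine these ideas for P-ADMM and shorten the deterministic part as well: seminorms remove the range conditions on the multipliers, and one use of the Cauchy--Schwarz inequality replaces the tuning parameters of \cite{shi,mo}.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:alg} recalls P-ADMM with its privacy guarantee. Section~\ref{sec:conv} contains the convergence proof. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:end} concludes.

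\section{Problem Setting and Preliminaries}\label{sec:setting}
\subsection{Problem Setting}
The network is a connected simple graph with $N\ge2$ agents and $E$ edges. Agent $i$ has neighbor set $\mathcal{V}_i$ and a convex objective $f_i:\mathbb{R}^d\to\mathbb{R}$, such as a regularized empirical risk on its dataset. For $x=[x_1;\cdots;x_N]$, the problem is
\begin{equation}\label{eq:problem}
\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_N .
\end{equation}
We assume that it has a solution $x^*$.

\subsection{Preliminaries}
\subsubsection{Network Matrices}
Let $M$ and $A$ be the degree and adjacency matrices, tensored with $I_d$. The Laplacians $L_\pm=M\pm A$ define the seminorms
\[
\|x\|_\pm^2=\ip{x}{L_\pm x}=\sum_{\text{edges }\{i,j\}}\|x_i\pm x_j\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. The kernel of $L_-$ is the feasible set of (\ref{eq:problem}), so $L_-x^*=0$. We write $\phi_{max}$ and $\phi_{min}$ for the largest and the smallest nonzero eigenvalue, and set
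\[
\lambda_+=\phi_{max}(L_+),\qquad \lambda_-=\phi_{min}(L_-).
\]
The Appendix checks the elementary bounds
\begin{equation}\label{eq:graph}
\lambda_-\le\lambda_+,\qquad |\mathcal{V}_i|\le\lambda_+,\qquad
|\mathcal{V}_i|\le\frac{\lambda_+^2}{2\lambda_-}.
\end{equation}
They serve only to put our constants in the form used in \cite{ding}.

\subsubsection{Convex Functions}
As in \cite{ding}, $f$ is $\mu$-strongly convex if $f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\mu\|y-x\|^2$ for all $x,y$. It is $v$-smooth if $\nabla f$ is $v$-Lipschitz. When both hold, $g=\nabla f(x)-\nabla f(y)$ satisfies
\begin{equation}\label{eq:mono}
\ip{g}{x-y}\ge2\mu\|x-y\|^2,\quad \ip{g}{x-y}\ge\|g\|^2/v .
\end{equation}
The first inequality is the sum of two instances of the definition. The second is the cocoercivity of the gradient of a smooth convex function \cite[Theorem 2.1.5]{nesterov}.

\subsubsection{Differential Privacy}
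A mechanism satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if its output laws on any two datasets differing in one record have R\'enyi divergence at most $\tau\rho$ at every order $\tau>1$. We use three facts from \cite{bs}. Adding $\mathcal{N}(0,\sigma^2I)$ noise to a query of Euclidean sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$.

\section{Differentially Private ADMM}\label{sec:alg}
Fix a penalty $\eta>0$, a decay rate $R\in(0,1)$, initial variances $\sigma_i^2$ and a starting point $\tilde x^0=x^0$. If $x^0$ is random, we condition on it. For $k\ge0$, the P-ADMM iteration of \cite[Section IV]{ding} is
\begin{gather}
\nabla f(x^{k+1})+\alpha^k+2\eta Mx^{k+1}=\eta L_+\tilde x^k,\label{eq:x}\\
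\tilde x^{k+1}=x^{k+1}+\xi^{k+1},\quad
\alpha^{k+1}=\alpha^k+\eta L_-\tilde x^{k+1},\label{eq:alpha}
\end{gather}
where the $\xi_i^{k+1}\sim\mathcal{N}(0,R^k\sigma_i^2I_d)$ are independent. Agent $i$ broadcasts only $\tilde x_i^{k+1}$.

Equation (\ref{eq:x}) says that $x^{k+1}$ minimizes the strongly convex function $f(x)+\eta\ip{x}{Mx}+\ip{\alpha^k-\eta L_+\tilde x^k}{x}$. If $f$ is not differentiable, $\nabla f(x^{k+1})$ denotes the subgradient given by this optimality condition. The minimizer is unique and Lipschitz in the linear term, so all iterates have finite second moments.

We store the multiplier as a running sum:
\begin{equation}\label{eq:s}
\alpha^k=\eta L_-s^k,\qquad s^{k+1}=s^k+\tilde x^{k+1}.
\end{equation}
The pseudocode of \cite{ding} corresponds to $s^0=0$ and its analysis to $s^0=x^0$. We allow both. The auxiliary sequence of \cite{ding} is $r^k=Qs^k$, where $Q=\sqrt{L_-/2}$, and we note that $\|s\|_-^2=2\|Qs\|^2$.

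For completeness we include the privacy guarantee of \cite[Theorems 2 and 3]{ding}, with essentially the original argument. It is not used later.

\begin{theorem}
Let each $f_i$ be the sum of a convex function with subgradients of norm at most $V$ and a convex function independent of the data. Let $x^0$ be independent of the data, and put $\rho_i=V^2/(2\eta^2|\mathcal{V}_i|^2\sigma_i^2)$. Given the earlier broadcasts, $\tilde x_i^{k+1}$ is $\rho_iR^{-k}$-zCDP. For every $\delta\in(0,1)$, the first $K$ rounds are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private, where
\[
\rho=\frac{1-R^K}{R^{K-1}-R^K}\max_i\rho_i .
\]
\end{theorem}
\begin{proof}
The earlier broadcasts determine $\tilde x^k$ and $\alpha^k$. Changing a record of agent $i$ then changes only $x_i^{k+1}$, say by $w$. Subtract the two versions of (\ref{eq:x}) and take the inner product with $w$. The data-independent summand contributes a nonnegative term, so $2\eta|\mathcal{V}_i|\|w\|^2\le2V\|w\|$. The sensitivity is therefore at most $V/(\eta|\mathcal{V}_i|)$, and the three facts above give the claims.
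\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Fix a vector $s^*$, to be chosen in each of the two cases, and define the energy
\[
\Phi_k=\|\tilde x^k-x^*\|_+^2+\|s^k-s^*\|_-^2 .
\]
For a given iteration $k$, abbreviate
\begin{align*}
e&=x^{k+1}-x^*, & t&=s^k+x^{k+1}-s^*,\\
u&=\tilde x^k-x^{k+1}, & h&=\nabla f(x^{k+1})/\eta+L_-s^* .
\end{align*}
Thus $\Psi_k=\|e\|_+^2+\|t\|_-^2$ is the energy after the step but before the new noise is added. Since $2M=L_++L_-$, the update (\ref{eq:x}) reads
\begin{equation}\label{eq:key}
h=L_+u-L_-t .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\nu=2d\sum_i|\mathcal{V}_i|\sigma_i^2$. For every $k\ge0$,
\begin{align}
\Phi_k-\Psi_k&=2\ip{h}{e}+\|u\|_+^2+\|e\|_-^2,\label{eq:drop}\\
\Ex\Phi_{k+1}&=\Ex\Psi_k+\nu R^k.\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
Because $L_-x^*=0$,
\begin{align*}
\Phi_k&=\|e+u\|_+^2+\|t-e\|_-^2\\
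&=\Psi_k+2\ip{L_+u-L_-t}{e}+\|u\|_+^2+\|e\|_-^2,
\end{align*}
which is (\ref{eq:drop}) by (\ref{eq:key}). Similarly, with $\xi=\xi^{k+1}$,
\begin{align*}
\Phi_{k+1}&=\|e+\xi\|_+^2+\|t+\xi\|_-^2\\
&=\Psi_k+2\ip{L_+e+L_-t}{\xi}+2\ip{\xi}{M\xi}.
\end{align*}
The noise $\xi$ is centered and independent of $(e,t)$. Hence the middle term has mean zero, and the last has mean $\nu R^k$.
\end{proof}

\subsection{Strongly Convex Case}
Here $f$ is differentiable, and the optimality of $x^*$ means that $\nabla f(x^*)$ is orthogonal to $\ker L_-$. We can therefore choose $s^*$ with $\eta L_-s^*=-\nabla f(x^*)$. Put $r^*=Qs^*$ and $\Sigma=d\sum_i\sigma_i^2$.

\begin{theorem}\label{thm:strong}
Let $f$ be $\mu$-strongly convex and $v$-smooth. For any $\eta>0$, set
\[
C=\frac{\eta\lambda_+}{4\mu}+\frac{\lambda_+}{\lambda_-}+\frac{v}{2\eta\lambda_-},
\qquad S=\max\Bigl\{1,\frac{\eta\lambda_+}{2\mu}\Bigr\}.
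\]
If $C/(1+C)\le W<1$ and $R<W$, then for all $k\ge0$,
\begin{multline}\label{eq:strong}
\Ex\|\tilde x^{k+1}-x^*\|^2\le SW^{k+1}\Bigl(\|\tilde x^0-x^*\|^2\\
+\frac{2}{\lambda_+}\|r^0-r^*\|^2+\frac{6\Sigma W}{W-R}\Bigr).
\end{multline}
\end{theorem}
\begin{proof}
Let $\Gamma=2\ip{h}{e}+\|u\|_+^2$, so that $\Gamma\le\Phi_k-\Psi_k$ by (\ref{eq:drop}). Since $\eta h=\nabla f(x^{k+1})-\nabla f(x^*)$, the inequalities (\ref{eq:mono}) give
\begin{equation}\label{eq:eh}
\|e\|^2\le\frac{\eta}{4\mu}\Gamma,\qquad
\|h\|^2\le\frac{v}{2\eta}\cdot2\ip{h}{e}.
\end{equation}
Also $\|L_+u\|^2\le\lambda_+\|u\|_+^2$. By (\ref{eq:key}) and Cauchy--Schwarz,
\begin{align*}
\lambda_-\|t\|_-^2\le\|L_-t\|^2&\le\bigl(\|L_+u\|+\|h\|\bigr)^2\\
&\le\Bigl(\lambda_++\frac{v}{2\eta}\Bigr)\Gamma .
\end{align*}
Hence $\Psi_k\le\lambda_+\|e\|^2+\|t\|_-^2\le C\Gamma\le C(\Phi_k-\Psi_k)$, which implies $\Psi_k\le W\Phi_k$. Now (\ref{eq:noise}) gives $\Ex\Phi_{k+1}\le W\Ex\Phi_k+\nu R^k$, and so
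\[
\Ex\Phi_k\le W^k\Phi_0+\nu\frac{W^k-R^k}{W-R}.
\]
We have $\Ex\|\tilde x^{k+1}-x^*\|^2=\Ex\|e\|^2+\Sigma R^k$. By (\ref{eq:eh}) and $\Gamma\le\Phi_k$, this is at most
\begin{equation}\label{eq:raw}
\frac{\eta}{4\mu}W^k\Bigl(\Phi_0+\frac{\nu}{W-R}\Bigr)+\Sigma R^k,
\end{equation}
which proves linear convergence.

It remains to rewrite the constants. By (\ref{eq:graph}) we have $\nu\le2\lambda_+\Sigma$ and $C\ge1$, so $W\ge1/2$ and $\eta\lambda_+/(4\mu)\le SW$. Moreover, $\Phi_0\le\lambda_+\|\tilde x^0-x^*\|^2+2\|r^0-r^*\|^2$ and $R^k\le W^{k+1}/(W-R)$. Substituting in (\ref{eq:raw}) gives (\ref{eq:strong}) with $3\Sigma$ in place of $6\Sigma W$, and $3\le6W$.
\end{proof}

\begin{remark}
An admissible $W$ exists for every connected network, every $\eta>0$ and every $R\in(0,1)$. For $\eta\le2\mu/\lambda_+$ we have $S=1$, and (\ref{eq:strong}) is the inequality of \cite[Theorem 4]{ding} with the constants $S_2=2/\lambda_+$, $S_3=6$ and the present $W$. We do not claim that this $W$ is below the printed one. The printed one can be smaller than the true rate, as Section~\ref{sec:example} shows.
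\end{remark}

\begin{remark}
The penalty $\eta=\sqrt{2\mu v/(\lambda_+\lambda_-)}$ gives $C=\lambda_+/\lambda_-+\sqrt{v\lambda_+/(2\mu\lambda_-)}$. This is the square-root dependence on $v/\mu$ found without noise in \cite{mo}. For large penalties the factor is asymptotically sharp. Indeed, take a regular graph, $f=\mu\|x\|^2$ and a feasible $x^0\ne0$. Each step multiplies $\Ex\tilde x^k$ by $\eta\lambda_+/(\eta\lambda_++2\mu)$, so any valid factor satisfies $1-W\le4\mu/(\eta\lambda_+)$. Our value $1/(1+C)$ is asymptotic to this bound as $\eta\to\infty$.
\end{remark}

\subsection{Convex Case}
We now assume only convexity, and choose $s^*=0$.

\begin{theorem}\label{thm:convex}
Let $f$ be convex and $\hat x^K=\frac1K\sum_{k=1}^Kx^k$. For all $\eta>0$, $R\in(0,1)$ and $K\ge1$,
\begin{multline}\label{eq:convex}
\Ex[f(\hat x^K)-f(x^*)]\le\frac{\eta}{K}\Bigl(\|Qx^0\|^2+\frac12\|x^0-x^*\|_+^2\\
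+\frac{d\sum_i|\mathcal{V}_i|\sigma_i^2}{1-R}\Bigr).
\end{multline}
In particular, the last term in parentheses may be replaced by
\[
\frac{d\,\phi_{max}^2(L_+)\sum_i\sigma_i^2}{2\phi_{min}(L_-)(1-R)},
\]
which gives the bound of \cite[Theorem 5]{ding}.
\end{theorem}
\begin{proof}
Here $\eta h=\nabla f(x^{k+1})$. By convexity and (\ref{eq:drop}),
\[
f(x^{k+1})-f(x^*)\le\eta\ip{h}{e}\le\frac\eta2(\Phi_k-\Psi_k).
\]
By (\ref{eq:noise}), $\Ex[\Phi_k-\Psi_k]=\Ex\Phi_k-\Ex\Phi_{k+1}+\nu R^k$. Averaging over $0\le k<K$ and using Jensen's inequality and $\Phi_K\ge0$, we obtain
\[
\Ex[f(\hat x^K)-f(x^*)]\le\frac{\eta}{2K}\Bigl(\Phi_0+\frac{\nu}{1-R}\Bigr).
\]
For both choices of $s^0$ we have $\Phi_0\le\|x^0-x^*\|_+^2+2\|Qx^0\|^2$, which proves (\ref{eq:convex}). The last claim follows from (\ref{eq:graph}).
\end{proof}

\begin{remark}
The proof in \cite{ding} discards $\Ex\ip{\xi^{k+1}}{2Qr^{k+1}}$ as zero. Since $r^{k+1}$ contains $Q\xi^{k+1}$, this expectation equals $\Ex\|\xi^{k+1}\|_-^2>0$. Identity (\ref{eq:noise}) accounts for it, and the stated bound holds nonetheless. The noise term in (\ref{eq:convex}) also shows that no dependence on the spectral gap $\lambda_-$ is needed.
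\end{remark}

\section{A Numerical Counterexample}\label{sec:example}
This section explains why Theorem~\ref{thm:strong} cannot keep the factor printed in \cite[Theorem 4]{ding}. With $\chi=\phi_{max}^2(L_+)/\phi_{min}^2(L_+)$, that factor is
\[
W_0=\frac{(1+4\theta)\chi}{(1-b)(1+\zeta-4\theta)},\quad
\zeta=\frac{2(\kappa_2-1)\mu\phi_{min}^2(Q)}{\kappa_2v^2+2\mu\chi}.
\]
The parameters must satisfy $b\in(0,1)$, $\kappa_2,\kappa_4>1$, $(1-b)(1+\zeta)>\chi$ and $0<\theta<\min\{H_1,H_2\}$, where
\begin{align*}
H_1&=\frac{b(1+\zeta)(1-1/\kappa_4)}{4b(1-1/\kappa_4)+16\phi_{max}^2(M)/\phi_{min}^2(L_+)},\\
H_2&=\frac{(1-b)(1+\zeta)-\chi}{4\chi+4(1-b)}.
\end{align*}
For a prescribed $\eta$ and any $R<W_0$, the stated bound implies $\Ex\|\tilde x^k-x^*\|^2=\mathcal{O}(W_0^k)$.

\begin{proposition}\label{prop:example}
Take the complete graph on $N=10^4$ agents, $d=1$, $f(x)=\frac12\|x\|^2$, and any $x^0\ne0$ whose entries sum to zero. The parameters $b=\frac12$, $\theta=1$, $\kappa_2=\kappa_4=2$ satisfy the conditions above and give $W_0<0.05$. Yet for every $\eta>0$, all noise parameters and either choice of $s^0$, the error $\Ex\|\tilde x^k-x^*\|^2$ is not $\mathcal{O}(0.24^k)$.
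\end{proposition}
\begin{proof}
We have $x^*=0$, $\mu=\frac12$, $v=1$ and $M=(N-1)I$. On vectors with zero sum, $L_+$ and $L_-$ act as the scalars $N-2$ and $N$. Also $\lambda_+=2(N-1)$ and $\phi_{min}^2(Q)=N/2$. Thus $\chi=4(N-1)^2/(N-2)^2<4.01$ and $\zeta=N/(4+2\chi)>830$. It follows that
\[
H_1=\frac{1+\zeta}{4+16\chi}>12,\qquad
H_2=\frac{1+\zeta-2\chi}{4+8\chi}>22,
\]
so all conditions hold, and $W_0=10\chi/(\zeta-3)<0.05$.

The updates are linear, so the means follow the noiseless iteration. Hence $\Ex\tilde x^k=y_kx^0$ for scalars $y_k$ with $y_0=1$. Put $c=1+2\eta(N-1)$. Subtracting consecutive instances of (\ref{eq:x}) gives
\[
c\,y_{k+2}-(c-2\eta)y_{k+1}+\eta(N-2)y_k=0 .
\]
The characteristic polynomial is positive at $1$ and on $(-\infty,0]$. Let $z_1,z_2$ be its complex roots, with $|z_1|\ge|z_2|$. Then
\[
2|z_1|\ge z_1+z_2=1-\frac{2\eta}{c}>\frac{N-2}{N-1},
\]
so $|z_1|^2>1/\chi>0.24$.

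If $s^0=0$, then $y_1=\eta(N-2)/c=z_1z_2$, which differs from $z_2$ because neither $0$ nor $1$ is a root. If $s^0=x^0$, then $y_1=-2\eta/c<0$, which again differs from $z_2$. Since
\[
y_{k+1}-z_2y_k=z_1^k(y_1-z_2),
\]
the sequence $y_k^2$ is not $\mathcal{O}(0.24^k)$. Finally, $\Ex\|\tilde x^k\|^2\ge y_k^2\|x^0\|^2$ by Jensen's inequality.
\end{proof}

\begin{remark}
In the corresponding formula of \cite{li}, $\kappa_2$ multiplies the whole denominator of $\zeta$. This reading does not rescue the statement. It gives $\zeta=N/(4+4\chi)>499$, the same parameters remain admissible, and $W_0<0.09$.
\end{remark}

\section{Conclusion}\label{sec:end}
We have reduced the convergence analysis of P-ADMM to two identities, one for the exact step and one for the noise. Summing them gives the $\mathcal{O}(1/K)$ bound of \cite{ding}. Combining them with one Cauchy--Schwarz inequality gives linear convergence, with a corrected factor and without side conditions. The convergence proofs use only the independence, means and variances of the perturbations, so they apply equally to non-Gaussian noise.

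\appendix
\begin{lemma}
The inequalities (\ref{eq:graph}) hold for every connected simple graph with $N\ge2$.
\end{lemma}
\begin{proof}
We may take $d=1$. The Rayleigh quotient of $L_+$ at the all-ones vector gives $\lambda_+\ge4E/N$, and the trace of $L_-$ gives $(N-1)\lambda_-\le2E$. Hence $\lambda_+/\lambda_-\ge2(N-1)/N\ge1$.

Let $m=|\mathcal{V}_i|$, and let $x$ equal $m$ at $i$, $1$ on $\mathcal{V}_i$ and $0$ elsewhere. Then $\|x\|_+^2\ge m(m+1)^2$ and $\|x\|^2=m(m+1)$, so $\lambda_+\ge m+1$. Since $m+1\le N$, we conclude that $\lambda_+^2/(2\lambda_-)\ge(m+1)(N-1)/N\ge m$.
\end{proof}

\end{document}
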